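\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CeP}{\mathsf{C_{=}P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title[Lumping BNs for every initial distribution]{Lumpings of discrete Bayesian networks that factorise for every initial distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

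\begin{abstract}
Merging states of a discrete Bayesian network usually destroys its factorisation. Hoessly characterised the lumpings that keep the factorisation for every initial distribution with one fixed family of reduced conditional distributions, and left open the case where these may vary. We settle this case for all directed acyclic graphs. The factorisation survives exactly when, for each vertex and each reduced state of its parents, the source nodes split into two groups that satisfy one conditional independence statement. The earlier characterisation is the case where the first group is empty. For positive networks we reduce the condition to a single initial distribution and a polynomial-time graph test. All three of Hoessly's notions of lumpability turn out to be decidable in polynomial time for bounded treewidth, and $\CeP$-complete in general. For a Markov chain on $k$ states, the first $k^2$ steps decide whether a lumping is a possibly non-homogeneous Markov chain, and quadratically many steps are needed.
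\end{abstract}

\maketitle

\section{Introduction}
A Bayesian network (BN) describes a random vector $X=(X_v)_{v\in V}$ by a directed acyclic graph (DAG) $\mG=(V,E)$, an initial distribution on the source nodes, and a conditional probability distribution (CPD) at each of the other vertices. The law of $X$ is the product of these factors. Equivalently, it satisfies the conditional independence (CI) statements
$$X_v\ind X_{nd(v)\setminus pa(v)}\mid X_{pa(v)},\qquad v\in V,$$
with $pa(v)$ the parents and $nd(v)$ the non-descendants of $v$.

Suppose that states are merged by surjections $f_v$, so that only $U_v=f_v(X_v)$ is recorded. Hoessly \cite{Hoessly} introduced three senses in which $U=(U_v)_{v\in V}$ can remain a BN on $\mG$:
\begin{enumerate}[label=(D\arabic*)]
\item $U$ factorises for the given initial distribution.
\item $U$ factorises whatever the initial distribution is.
\item $U$ factorises whatever the initial distribution is, and its CPDs do not vary with it.
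\end{enumerate}
Property (D2) is what one needs in order to use one graph for coarse data from populations that differ at the source nodes. Property (D3) allows one to use the same tables as well.

In \cite[Theorem 15]{Hoessly}, (D3) is characterised by bilinear identities between the laws of $U$ under deterministic initial states. A characterisation of (D2) is listed as an open problem in \cite[\S 5]{Hoessly}. The difficulty is that the distributions factorising over $\mG$ do not form a convex set, so that factorisation for deterministic initial states does not pass to their mixtures.

Our main result, Theorem \ref{thm_main}, solves this problem. With $S$ the set of source nodes, (D2) holds if and only if for each $v\notin S$ and each possible value $b$ of $U_{pa(v)}$ there is a set $T\subseteq S$ such that
$$(U_v,X_T)\ind (U_{nd(v)\setminus pa(v)},X_{S\setminus T})\quad\text{given } U_{pa(v)}=b$$
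under the uniform initial distribution. The smallest such $T$ consists of the sources that influence the reduced CPD, and $T=\emptyset$ gives back the characterisation of (D3). We use the theorem to locate the vertices at which (D2) and (D3) can differ, which corrects \cite[Theorem 13]{Hoessly}, and to obtain efficient tests. The identities in \cite{Hoessly} are exponentially many in $|V|$ even on a path, whereas our tests take polynomial time for bounded treewidth. We also answer a second question of \cite[\S 5]{Hoessly}, which asks for a practical criterion for a lumped discrete-time Markov chain (DTMC) to be a possibly non-homogeneous DTMC (NHDTMC).

\subsection{Previous approaches}
The closest work is \cite{Hoessly}, whose framework we adopt. For (D2) it gives a sufficient condition, based on a pattern of zeros, on DAGs with in- and outdegrees at most one. Local operations that coarsen one variable of a BN were studied by Chang and Fung \cite{CF}. For undirected models, Geiger and Al-Bashabsheh \cite{GA} gave sufficient conditions for lumpability, one being that the unmerged state of each vertex enters at most one clique potential. Our condition has a similar flavour, but it is also necessary. It consists of context-specific independences in the sense of \cite{BFGK}.

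For DTMCs, (D3) is the Kemeny--Snell condition \cite[Theorem 6.3.2]{KS}. The study of (D2) for DTMCs goes back to Burke and Rosenblatt \cite{BR}, whose answer for one merged class is an alternative between two conditions. Dey and Mukherjea \cite{DM} considered NHDTMCs. Theorem \ref{thm_main} can be seen as the form that such an alternative takes for arbitrary graphs and lumpings. Gurvits and Ledoux \cite{GL} used invariant subspaces to decide whether a lumped DTMC is a \emph{homogeneous} Markov chain; see \cite[\S 2]{CGRW} for a recent account. In \S\ref{sec_DTMC} we use time-dependent versions of their subspaces.

The algebraic fact behind the main theorem, Lemma \ref{lem_alg}(3), is essentially known. It is a variant of Westwick's theorem on maps that preserve decomposable tensors \cite{Westwick}, and matrices of multilinear forms of higher rank are treated in \cite{MZ}. We include a short proof. Other borrowed techniques are credited where they are used.

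\subsection{Content}
Notation is fixed in \S\ref{sec_prel}. The characterisation of (D2), its consequences, and the complexity results are in \S\ref{sec_res}. Markov chains are the subject of \S\ref{sec_ex}, and \S\ref{sec_disc} contains extensions and open questions. Some proofs and the examples are in the appendices.

\section{Preliminaries}\label{sec_prel}

\subsection{Graph theory and notation for DAGs}
Throughout, $\mG=(V,E)$ is a finite DAG. We write $pa(v)$ and $de(v)$ for the parents and the descendants of $v$, and put
$$pa^*(v):=pa(v)\cup\{v\},\qquad nd(v):=V\setminus(de(v)\cup\{v\}),\qquad N(v):=nd(v)\setminus pa(v).$$
The set of sources, i.e., of vertices without parents, is $S$, and $V_p:=V\setminus S$. The set $nd(v)$ contains the parents of each of its elements, and it contains $S$ if $v\in V_p$. The moral graph of $\mG$ is the undirected graph obtained by turning each $pa^*(v)$ into a clique.

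\subsection{Bayesian networks}
Each vertex has a finite state space $\mA^v$. We put $\mA^W:=\prod_{v\in W}\mA^v$ and $k:=\max_v|\mA^v|$. A BN consists of CPDs $K_v(x_v\mid x_{pa(v)})$ for $v\in V_p$ and of an initial distribution $\alpha=(\alpha_s)_{s\in S}$, where $\alpha_s$ is a probability vector on $\mA^s$. Its law is
\begin{equation}\label{eq_fact}
\PP_\alpha(X=x)=\prod_{s\in S}\alpha_s(x_s)\prod_{v\in V_p}K_v(x_v\mid x_{pa(v)}).
\end{equation}
A random vector \emph{factorises} over $\mG$ if its law has this form. We keep the CPDs fixed and let $\alpha$ vary. We write $\PP_a$ if $\alpha$ is the point mass at $a\in\mA^S$, and $\PP_\circ$ if every $\alpha_s$ is uniform. Initial distributions and CPDs are \emph{positive} if they have no zero entry. Positivity is assumed only where stated.

\begin{theorem}[{\cite[Theorem 3.27]{Lauritzen}}]\label{thm_Markov}
A discrete random vector $X$ factorises over $\mG$ if and only if it has the local Markov property, i.e., $X_v\ind X_{N(v)}\mid X_{pa(v)}$ for all $v\in V$.
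\end{theorem}

\subsection{Lumping of directed graphical models}
A \emph{reduction} is a family $f=(f_v)_{v\in V}$ of surjections $f_v:\mA^v\to\mB^v$, and $U_v:=f_v(X_v)$. A \emph{context} is a pair $(v,b)$ with $v\in V_p$, $b\in\mB^{pa(v)}$ and $\PP_\circ(U_{pa(v)}=b)>0$. The remaining values $b$ have probability zero under every $\PP_\alpha$. The reduced CPD of a context is
$$Q^{v,b}_\alpha(y):=\PP_\alpha(U_v=y\mid U_{pa(v)}=b),\qquad y\in\mB^v.$$
It is defined at least for all positive $\alpha$.

\begin{definition}[\cite{Hoessly}]
For a BN and a reduction $f$, we say that
\begin{enumerate}[label=(D\arabic*)]
\item holds if $U$ factorises over $\mG$ under the given initial distribution;
\item holds if $U$ factorises over $\mG$ under $\PP_\alpha$ for every $\alpha$;
\item holds if (D2) holds and, in each context, $Q^{v,b}_\alpha$ is the same for all $\alpha$ for which it is defined.
\end{enumerate}
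\end{definition}

\subsection{DTMCs as BNs}
We regard a DTMC or NHDTMC $(X_n)_{n\geq0}$ as a BN on $0\to1\to2\to\cdots$, with the same map $f:\mA\to\mB$ at every vertex. It has one of the three properties if all finite initial segments have it. Thus (D1) says that $(U_n)_{n\ge0}$ is a NHDTMC. Here $S=\{0\}$ and $N(n+1)=\{0,\dots,n-1\}$.

\section{Results}\label{sec_res}
After two lemmas in \S\ref{sec_obs}, we characterise (D2) in \S\ref{sec_D2} and specialise to (D3) in \S\ref{sec_D3}. In \S\ref{sec_pos} and \S\ref{sec_alg} we turn to checking the conditions.

\subsection{General observations}\label{sec_obs}
To a context $(v,b)$ we attach the matrix
$$M^{v,b}_\alpha(y,z):=\PP_\alpha(U_v=y,\ U_{pa(v)}=b,\ U_{N(v)}=z),\qquad y\in\mB^v,\ z\in\mB^{N(v)}.$$
It has a single column if $N(v)=\emptyset$. We omit the superscript when the context is fixed. By \eqref{eq_fact},
\begin{equation}\label{eq_multi}
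M_\alpha=\sum_{a\in\mA^S}\Big(\prod_{s\in S}\alpha_s(a_s)\Big)M_a .
\end{equation}

\begin{lemma}\label{lem_rank}
The vector $U$ factorises under $\PP_\alpha$ if and only if $M^{v,b}_\alpha$ has rank at most one for every context.
\end{lemma}
\begin{proof}
We use Theorem \ref{thm_Markov}. At a source $s$, the independence $X_s\ind X_{nd(s)}$ passes to $U$. At $v\in V_p$, the matrix $M^{v,b}_\alpha$ is either zero or proportional to the joint law of $U_v$ and $U_{N(v)}$ given $U_{pa(v)}=b$. A joint law is a product exactly when it has rank one.
\end{proof}

Let $R$ be the real polynomial ring in the indeterminates $\alpha_s(a)$, where $s\in S$ and $a\in\mA^s$. We call $\alpha_s$ a \emph{group} of indeterminates. For $T\subseteq S$, a polynomial is \emph{$T$-linear} if it is a linear combination of monomials $\prod_{s\in T}\alpha_s(a_s)$, and a vector or matrix is $T$-linear if its entries are. Thus \eqref{eq_multi} defines a nonzero $S$-linear matrix $M$. A nonzero vector over $R$ is \emph{primitive} if its entries have no nonconstant common factor.

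\begin{lemma}\label{lem_alg}\hfill
\begin{enumerate}
\item A polynomial that is homogeneous in each group and vanishes at all positive initial distributions is zero.
\item Let $p,p'$ be vectors over $R$ with $p_ip'_j=p_jp'_i$ for all $i,j$. If $p$ is primitive, then $p'=\lambda p$ for some $\lambda\in R$.
\item Let $M\neq0$ be an $S$-linear matrix whose $2\times2$ minors are zero in $R$. Then there are $T\subseteq S$, a primitive $T$-linear vector $p$ and an $(S\setminus T)$-linear vector $q$ with $M=pq^\top$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) By homogeneity the polynomial vanishes on the open positive orthant.

(2) We have $p'=\lambda p$ with $\lambda$ in the fraction field of $R$. Write $\lambda$ in lowest terms. As $R$ has unique factorisation, the denominator divides every $p_i$, so it is constant.

(3) Let $p$ be a nonzero column of $M$ divided by the greatest common divisor of its entries. By (2), the $j$-th column equals $q_jp$ with $q_j\in R$. Fix $s\in S$. Both the highest and the lowest degree in the group $\alpha_s$ are additive under products of nonzero polynomials. So whenever $p_i$ and $q_j$ are nonzero, both are homogeneous in $\alpha_s$ and their degrees add up to one. Hence all nonzero $p_i$ have a common degree $d_s\in\{0,1\}$ in $\alpha_s$, and all nonzero $q_j$ have degree $1-d_s$. Take $T=\{s: d_s=1\}$.
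\end{proof}

\subsection{Results for (D2)}\label{sec_D2}
Theorem \ref{thm_main} characterises (D2), and Theorem \ref{thm_where} describes where the reduced CPDs can depend on the initial distribution. Both rest on the following notion.

\begin{definition}
A set $T\subseteq S$ \emph{splits} the context $(v,b)$ if
$$(U_v,X_T)\ind(U_{N(v)},X_{S\setminus T})\qquad\text{under }\PP_\circ(\,\cdot\mid U_{pa(v)}=b).$$
\end{definition}

\begin{theorem}\label{thm_main}
For any BN and any reduction $f$, the following are equivalent.
\begin{enumerate}[label=\emph{(K\arabic*)}]
\item Every context has a splitting set.
\item For every context there is a set $T\subseteq S$ such that, for all $a,a'\in\mA^S$ and all $y,y',z,z'$,
\begin{equation}\label{eq_swap}
M_a(y,z)\,M_{a'}(y',z')=M_{(a_T,\,a'_{S\setminus T})}(y,z')\,M_{(a'_T,\,a_{S\setminus T})}(y',z).
\end{equation}
\item $U$ factorises under $\PP_\alpha$ whenever each $\alpha_s$ is uniform on a set of one or two states.
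\item \emph{(D2)} holds.
\end{enumerate}
In this case every context has a splitting set $T_{v,b}$ that is contained in all its other splitting sets. A source $s$ lies in $T_{v,b}$ if and only if $Q^{v,b}_\alpha$, as a function of positive $\alpha$, depends on $\alpha_s$.
\end{theorem}

\begin{proof}
(K1) $\iff$ (K2): Fix a context and a set $T$. Arrange the numbers $M_a(y,z)$ in a matrix with rows indexed by $(a_T,y)$ and columns indexed by $(a_{S\setminus T},z)$. This matrix is proportional to the joint law of $(X_T,U_v)$ and $(X_{S\setminus T},U_{N(v)})$ under $\PP_\circ(\,\cdot\mid U_{pa(v)}=b)$. So $T$ splits the context if and only if the matrix has rank one, and \eqref{eq_swap} says that its $2\times2$ minors vanish.

Rank one also means that $M_a(y,z)$ is a function of $(a_T,y)$ times a function of $(a_{S\setminus T},z)$. Comparing coefficients in \eqref{eq_multi}, we see that $T$ splits the context if and only if
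\begin{equation}\label{eq_pq}
M=pq^\top\quad\text{for a $T$-linear vector $p$ and an $(S\setminus T)$-linear vector $q$.}
\end{equation}

(K1) $\implies$ (K4): By \eqref{eq_pq}, every $M_\alpha$ has rank at most one, and Lemma \ref{lem_rank} applies.

(K4) $\implies$ (K3): This is immediate.

(K3) $\implies$ (K1): A $2\times 2$ minor of $M$ is a quadratic form in each group $\alpha_s$. By Lemma \ref{lem_rank} it vanishes whenever each $\alpha_s$ has the form $(\delta_c+\delta_{c'})/2$ with $c,c'\in\mA^s$, possibly equal. A quadratic form that vanishes at all these points is zero: the points with $c=c'$ give the diagonal coefficients, and the others then give the mixed ones. Applying this to one group after another shows that the minor is zero in $R$. Lemma \ref{lem_alg}(3) now yields \eqref{eq_pq}.

For the last two assertions take the representation \eqref{eq_pq} given by Lemma \ref{lem_alg}(3), so that $p$ is primitive. Let $T'$ be another splitting set, with $M=p'q'^\top$. The nonzero vectors $p$ and $p'$ are both proportional to a nonzero column of $M$. So $p'=\lambda p$ with $0\ne\lambda\in R$ by Lemma \ref{lem_alg}(2), and comparing degrees gives $T\subseteq T'$. Hence $T_{v,b}=T$.

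Let $p_+$ and $q_+$ be the sums of the entries of $p$ and $q$. For positive $\alpha$ we have $p_+(\alpha)q_+(\alpha)=\PP_\alpha(U_{pa(v)}=b)>0$, and therefore
\begin{equation}\label{eq_Q}
Q_\alpha(y)=p_y(\alpha)/p_+(\alpha).
\end{equation}
This does not depend on $\alpha_s$ for $s\notin T$. Conversely, suppose that it does not depend on $\alpha_s$. Let $p''$ arise from $p$ by substituting the uniform distribution for $\alpha_s$. At every positive $\alpha$, both $p(\alpha)$ and $p''(\alpha)$ are nonzero multiples of $Q_\alpha$. By Lemma \ref{lem_alg}(1) and (2), $p''=\lambda p$ with $0\ne\lambda\in R$. Since $p''$ has degree zero in $\alpha_s$, so has $p$, i.e., $s\notin T$.
\end{proof}

Example \ref{ex_switch} shows that $T$ may have to be a nonempty proper subset of $S$ and may have to change with $b$. It also shows that point masses do not suffice in (K3).

\begin{theorem}\label{thm_where}
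Assume that \emph{(D2)} holds.
\begin{enumerate}
\item If $s\in T_{v,b}$, then $U_s$ is $\PP_\circ$-almost surely constant on $\{U_{pa(v)}=b\}$. In particular, if the CPDs are positive and $|\mB^s|\geq2$ for all $s\in S$, then $T_{v,b}\subseteq pa(v)$.
\item Let $s\in S$ and $\PP_\circ(U=u)>0$. Then the vertices $v\in V_p$ with $s\in T_{v,u_{pa(v)}}$ all lie on one directed path starting at $s$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) The first claim is clear if $s\in pa(v)$. Otherwise $s\in N(v)$, so $X_s$ is independent of $U_s=f_s(X_s)$ given $U_{pa(v)}=b$. This forces $U_s$ to be constant. Under the additional assumptions $U$ has full support under $\PP_\circ$, which rules this out for $s\notin pa(v)$.

(2) Each such $v$ is a descendant of $s$, since otherwise the law of $X_{pa^*(v)}$ does not depend on $\alpha_s$. So it suffices to show that of any two such vertices $v\ne w$, one is a descendant of the other. Suppose not, and put $W=nd(v)\cap nd(w)$. Then $pa(v)\cup pa(w)\subseteq W$ and $W\cup\{w\}\subseteq nd(v)$. For positive $\alpha$, the local Markov property at $v$ and at $w$ gives
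$$m_{y,y'}(\alpha):=\PP_\alpha(U_W=u_W,U_v=y,U_w=y')=\PP_\alpha(U_W=u_W)\,Q_\alpha^{v,u_{pa(v)}}(y)\,Q_\alpha^{w,u_{pa(w)}}(y').$$
Let $p,p'$ be the primitive vectors in \eqref{eq_Q} for the two contexts. The vector $(p_yp'_{y'})_{y,y'}$ is primitive, because any irreducible polynomial fails to divide some $p_y$ and some $p'_{y'}$, and hence their product. By Lemma \ref{lem_alg}(1) and (2), the nonzero $S$-linear vector $m$ is a polynomial multiple of it. But its nonzero entries have degree two in $\alpha_s$, a contradiction.
\end{proof}

\begin{remark}
It is stated in \cite[Theorem 13]{Hoessly} that, under (D2) and full support, the reduced CPD of a vertex of depth at least two does not depend on $\alpha$. There the depth is the length of a longest directed path ending at the vertex. Example \ref{ex_bad} shows that this can fail if one of the parents is a source. By Theorem \ref{thm_where}(1), the statement is true for vertices without a parent in $S$, provided each source has at least two reduced states.
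\end{remark}

\subsection{Results for (D3)}\label{sec_D3}
Property (D3) is the extreme case of Theorem \ref{thm_main}.

\begin{corollary}\label{cor_D3}
\emph{(D3)} holds if and only if $\emptyset$ splits every context, i.e., if and only if $U_v\ind(U_{N(v)},X_S)\mid U_{pa(v)}$ under $\PP_\circ$ for all $v\in V_p$.
\end{corollary}
\begin{proof}
Under (D3), all $T_{v,b}$ are empty by Theorem \ref{thm_main}. Conversely, if $\emptyset$ splits every context, then (D2) holds and the vector $p$ in \eqref{eq_pq} is constant. So $Q_\alpha=p/p_+$ whenever $Q_\alpha$ is defined.
\end{proof}

Putting $T=\emptyset$ in \eqref{eq_swap} and summing over $y'$ gives the identities of \cite[Theorem 15]{Hoessly} at the vertices of $V_p$.

\subsection{A graphical criterion for positive CPDs}\label{sec_pos}
In this subsection the CPDs are positive and $|\mB^s|\ge2$ for all $s\in S$. We show that (D2) then amounts to one instance of (D1) and a condition on connected components. Define
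$$Y_s:=X_s\quad(s\in S),\qquad Y_v:=U_v\quad(v\in V_p),$$
so that $Y$ is the reduction that leaves the sources intact.

For a context $(v,b)$, let $\Omega=\prod_{i\in nd(v)}\Omega_i$ be the set of values of $Y_{nd(v)}$ compatible with $U_{pa(v)}=b$. Thus $\Omega_i=f_i^{-1}(b_i)$ for $i\in pa(v)\cap S$, $\Omega_i=\{b_i\}$ for $i\in pa(v)\cap V_p$, and $\Omega_i$ is the whole range of $Y_i$ for $i\in N(v)$. For $\omega\in\Omega$, we write $\omega^{i\to c}$ for $\omega$ with its $i$-th coordinate replaced by $c$.

\begin{definition}\label{def_H}
Suppose that $Y$ factorises under $\PP_\circ$, with CPDs $\widetilde K_w$. For a context $(v,b)$ put
$$F(\omega):=\prod_{w\in nd(v)\cap V_p}\widetilde K_w(\omega_w\mid\omega_{pa(w)}),\qquad\omega\in\Omega.$$
Let $\mH_{v,b}$ be the undirected graph on $nd(v)$ in which $i\neq j$ are adjacent if
\begin{equation}\label{eq_cross}
\frac{F(\omega)\,F(\omega^{i\to c,\,j\to d})}{F(\omega^{i\to c})\,F(\omega^{j\to d})}\neq1
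\end{equation}
for some $\omega\in\Omega$, $c\in\Omega_i$ and $d\in\Omega_j$. Let $I_{v,b}\subseteq pa(v)\cap S$ be the set of coordinates on which the function $\omega\mapsto\widetilde K_v(\,\cdot\mid\omega_{pa(v)})$ on $\Omega$ depends. Let $C_{v,b}$ be the union of the components of $\mH_{v,b}$ that meet $I_{v,b}$.
\end{definition}

\begin{theorem}\label{thm_graph}
Let the CPDs be positive and $|\mB^s|\ge2$ for all $s\in S$. Then \emph{(D2)} holds if and only if
\begin{enumerate}
\item $Y$ factorises over $\mG$ under $\PP_\circ$, and
\item $C_{v,b}\subseteq pa(v)$ for every context $(v,b)$.
\end{enumerate}
In this case $T_{v,b}=C_{v,b}$. Given the $\widetilde K_w$ as rational tables, condition \emph{(2)} can be checked in polynomial time on any DAG.
\end{theorem}
\begin{proof}
Fix a context and a set $T\subseteq pa(v)\cap S$. On the event $\{U_{pa(v)}=b\}$, the vectors $(U_{N(v)},X_{S\setminus T})$ and $Y_{nd(v)\setminus T}$ determine each other. So $T$ splits the context if and only if $(Y_v,Y_T)\ind Y_{nd(v)\setminus T}$ given this event. This is equivalent to the following two statements together:
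\begin{enumerate}[label=(\alph*)]
\item for $\omega\in\Omega$, the law of $Y_v$ given $Y_{nd(v)}=\omega$ depends only on $\omega_T$;
\item $Y_T\ind Y_{nd(v)\setminus T}$ given $U_{pa(v)}=b$.
\end{enumerate}

Suppose that (1) holds. As $\Omega$ is a product set, (a) says that $I_{v,b}\subseteq T$. The conditional law of $Y_{nd(v)}$ is proportional to $F$, so (b) says that $F$ is a function of $\omega_T$ times a function of $\omega_{nd(v)\setminus T}$. If it is, then no edge of $\mH_{v,b}$ leaves $T$. Conversely, if no edge leaves $T$, then for $i\in T$ the ratio $F(\omega^{i\to c})/F(\omega)$ depends on no coordinate outside $T$. Fix $\omega^0\in\Omega$ and change the coordinates in $T$ one at a time. This shows that $F(\omega)/F(\omega^0_T,\omega_{nd(v)\setminus T})$ depends only on $\omega_T$, which is (b). Hence, under (1),
\begin{equation}\label{eq_comp}
T\text{ splits }(v,b)\iff T\text{ is a union of components of }\mH_{v,b}\text{ and }I_{v,b}\subseteq T.
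\end{equation}

Assume (D2). By Theorem \ref{thm_where}(1), $T_{v,b}\subseteq pa(v)\cap S$. By (a), applied to every $b$, the law of $Y_v$ given $Y_{nd(v)}$ depends only on $Y_{pa(v)}$. The local Markov property at the sources is inherited from $X$, so (1) holds. Now \eqref{eq_comp} gives $C_{v,b}\subseteq T_{v,b}\subseteq pa(v)$.

Assume (1) and (2). A vertex $i\in pa(v)\cap V_p$ has $|\Omega_i|=1$, so it is isolated in $\mH_{v,b}$ and is not in $I_{v,b}$. Hence $C_{v,b}\subseteq pa(v)\cap S$, and $C_{v,b}$ splits the context by \eqref{eq_comp}. Theorem \ref{thm_main} gives (D2) and $T_{v,b}\subseteq C_{v,b}$.

It remains to bound the running time. The number of contexts is at most the total size of the tables, and $I_{v,b}$ is read off from $\widetilde K_v$. To find the edges of $\mH_{v,b}$ we use M\"obius inversion, as in the usual proof of the Hammersley--Clifford theorem \cite{Lauritzen}. If $nd(v)\subseteq S$, there are no edges. Otherwise fix $i,j,c,d$ and $\omega^0\in\Omega$, and let $\rho(\omega)$ be the ratio in \eqref{eq_cross}. It is a product of positive functions $\rho_w(\omega_{pa^*(w)})$ over $w\in nd(v)\cap V_p$.

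We claim that $\rho\equiv1$ as soon as $\rho(\omega)=1$ for all $\omega$ that agree with $\omega^0$ outside one of these sets $pa^*(w)$. There are only polynomially many such $\omega$, so this finishes the proof. We use induction on the size of $D=\{l:\omega_l\neq\omega^0_l\}$. If $D$ lies in some $pa^*(w)$, there is nothing to show. If not, each $\rho_w$ ignores some coordinate in $D$, and hence
$$\sum_{D'\subseteq D}(-1)^{|D'|}\log\rho(\omega_{D'},\omega^0_{nd(v)\setminus D'})=0 .$$
The terms with $D'\neq D$ vanish by induction, so $\rho(\omega)=1$.
\end{proof}

The Kemeny--Snell condition at all parents implies (D3) \cite[Theorem 16]{Hoessly}. If it is imposed only at the parents in $V_p$, we obtain an exact and efficient test for (D2).

\begin{corollary}
In the setting of Theorem \ref{thm_graph}, suppose that for all $v\in V_p$ and $y\in\mB^v$ the sum $\sum_{x_v\in f_v^{-1}(y)}K_v(x_v\mid x_{pa(v)})$ depends on each $x_w$ with $w\in pa(v)\cap V_p$ only through $f_w(x_w)$. Then $Y$ factorises with these sums as CPDs. Hence \emph{(D2)} is equivalent to condition \emph{(2)}, and for rational CPDs it is decidable in polynomial time on any DAG.
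\end{corollary}
\begin{proof}
Sum \eqref{eq_fact} over $x_v\in f_v^{-1}(y_v)$ for $v\in V_p$, taking children before parents. When $v$ is reached, the factors of its children no longer depend on the choice of $x_v$ in $f_v^{-1}(y_v)$, so only $K_v$ is summed.
\end{proof}

\subsection{Deciding (D1), (D2) and (D3)}\label{sec_alg}
We return to arbitrary CPDs. An instance consists of $\mG$, $f$, and rational tables for the CPDs and the initial distribution. Recall that $\CeP$ is the class of languages $\{x:g_1(x)=g_2(x)\}$ with $g_1,g_2\in\#\mathsf P$ \cite{FFK}. It contains $\mathsf{coNP}$. The next theorem is proved in Appendix \ref{app_alg}.

\begin{theorem}\label{thm_alg}\hfill
\begin{enumerate}
\item Given a tree decomposition of width $t\geq1$ of the moral graph, each of \emph{(D1)}, \emph{(D2)} and \emph{(D3)} can be decided with $O(|V|^2k^{4(t+1)})$ arithmetic operations on integers of polynomial length.
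\item On general DAGs, each of the three problems is $\CeP$-complete under polynomial-time many-one reductions. This remains true for BNs with full support and indegrees at most three, in which three states are reduced to two by the same map at every vertex.
\end{enumerate}
\end{theorem}

In particular, unless $\mathsf P=\mathsf{NP}$, none of the three properties has a characterisation that can be checked in polynomial time for all BNs.

\section{Examples and special cases}\label{sec_ex}

\subsection{DTMCs}\label{sec_DTMC}
Let $P$ be a stochastic matrix on $\mA$, with $|\mA|=k$. Let $\Pi_b$ be the diagonal matrix that projects onto the coordinates in $f^{-1}(b)$, and let $\Phi$ be the $\mA\times\mB$ matrix with entries $\one\{f(a)=b\}$. Define spaces of row vectors by
$$L_{0,b}:=\R^{\mA}\Pi_b,\qquad L_{n+1,b}:=\sum_{c\in\mB}L_{n,c}P\Pi_b .$$
The Kemeny--Snell condition says that $\dim(L_{0,b}P\Phi)\le1$ for all $b$. We show that (D2) is the same condition after a delay that depends only on $f$ and the zeros of $P$.

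Let $r(b)$ be the least $n\ge1$ for which there are states $a,a'$ with $f(a)\neq f(a')$, $(P^n\Phi)(a,b)>0$ and $(P^n\Phi)(a',b)>0$. Put $r(b)=\infty$ if there is no such $n$. A finite $r(b)$ is a distance between two subsets of the transition graph on $\mA\times\mA$ of two independent copies of the chain. So it is less than $k^2$ and can be found by breadth-first search.

\begin{theorem}\label{thm_DTMC_D2}
The lumped process is a NHDTMC for every initial distribution if and only if
$$\dim\big(L_{r(b),b}\,P\Phi\big)\le1\qquad\text{for all $b\in\mB$ with $r(b)<\infty$.}$$
\end{theorem}
\begin{proof}
By induction on $n$, the space $L_{n,b}$ is spanned by the vectors
$$\phi_{a,z}=\PP_a\big((U_0,\dots,U_{n-1})=z,\ U_n=b,\ X_n=\cdot\,\big),\qquad a\in\mA,\ z\in\mB^n.$$
We have $M^{n+1,b}_a(y,z)=(\phi_{a,z}P\Phi)_y$. Thus $\emptyset$ splits a context $(n+1,b)$ if and only if $\dim(L_{n,b}P\Phi)\leq1$. Also $L_{1,b}\subseteq L_{0,b}$ for all $b$, and so $L_{n+1,b}\subseteq L_{n,b}$ for all $n$ and $b$ by induction.

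Assume (D2) and let $n=r(b)<\infty$. Under $\PP_\circ$, the event $\{U_n=b\}$ has positive probability and $U_0$ is not constant on it. So $T_{n+1,b}=\emptyset$ by Theorem \ref{thm_where}(1), which is the stated condition.

Conversely, assume the condition and consider a context $(n+1,b)$. If $n\geq r(b)$, then $\emptyset$ splits it, as $L_{n,b}\subseteq L_{r(b),b}$. Let $n<r(b)$ and $j<n$. On $\{U_n=b\}$, the state $X_j$ leads to $f^{-1}(b)$ in $n-j<r(b)$ steps, and all such states have the same image under $f$. Hence $(U_0,\dots,U_{n-1})$ is constant on this event, and $\{0\}$ splits the context. Theorem \ref{thm_main} gives (D2).
\end{proof}

The condition with $r(b)=1$ goes back to Burke and Rosenblatt \cite{BR}. Example \ref{ex_delay} shows that every delay occurs and that $r(b)$ cannot be replaced by a smaller number.

We turn to (D1) for a given initial distribution $\alpha$. Put $k_b:=|f^{-1}(b)|$ and
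$$W_{0,b}:=\R\,\alpha\Pi_b,\qquad W_{n+1,b}:=\sum_{c\in\mB}W_{n,c}P\Pi_b,\qquad h:=\frac12\Big(k^2+\sum_{b\in\mB}k_b^2\Big)\le k^2 .$$
The spaces $W_{n,b}$ need not stabilise, but finitely many of them decide (D1). The proof is in Appendix \ref{app_hor}.

\begin{theorem}\label{thm_hor}
The following are equivalent under $\PP_\alpha$.
\begin{enumerate}
\item $(U_n)_{n\ge0}$ is a NHDTMC.
\item $(U_0,\dots,U_h)$ has the Markov property.
\item $\dim(W_{n,b}P\Phi)\le1$ for all $b\in\mB$ and all $n<h$.
\end{enumerate}
For every $k\geq5$ there is an example with $h=(k^2+k+2)/2$ in which \emph{(1)} fails although $(U_0,\dots,U_{h-3k})$ has the Markov property.
\end{theorem}

\subsection{Non-homogeneous DTMCs}
With a single source there are only two candidates for a splitting set, and $\{0\}$ always splits the contexts $(1,b)$. So Theorem \ref{thm_main} takes the following form, for arbitrary transition matrices and lumpings.

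\begin{corollary}
A NHDTMC satisfies \emph{(D2)} if and only if, for all $n\ge1$ and all $b$ with $\PP_\circ(U_n=b)>0$, at least one of
$$U_{n+1}\ind(X_0,U_0,\dots,U_{n-1}),\qquad (X_0,U_{n+1})\ind(U_0,\dots,U_{n-1})$$
holds under $\PP_\circ(\,\cdot\mid U_n=b)$.
\end{corollary}

\section{Discussion}\label{sec_disc}
Theorem \ref{thm_main} replaces the quantifier over all initial distributions in (D2) by CI statements for a single law, and the sets $T_{v,b}$ record how far a reduction is from (D3). Two extensions follow directly.

First, the equivalence of (K2) and (D2) also covers discretisations of continuous networks. Let the $\mA^v$ be measurable spaces, the $K_v$ Markov kernels, and the $f_v$ measurable maps to finite sets, and read (K2) for all pairs $(v,b)$. Under (D2), our proof applies to initial distributions supported on a finite product subset of $\mA^S$, and gives a set $T$ for which \eqref{eq_swap} holds on that subset. If each of the finitely many $T$ failed somewhere, one finite product set would contain all the failures, which is impossible. Conversely, \eqref{eq_swap} writes $M_a(y,z)$ as a product of bounded measurable functions of $(a_T,y)$ and $(a_{S\setminus T},z)$. Integrating against $\alpha$ shows that $M_\alpha$ has rank at most one.

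Second, the CPDs may vary as well. Given finitely many candidate CPDs at a vertex $v$, add a source whose only child is $v$, whose state selects a candidate, and which has a single reduced state. Theorem \ref{thm_main} for the enlarged network characterises the reductions that factorise for all initial distributions and all CPDs in the convex hulls of the candidates.

We do not know a version of Theorem \ref{thm_graph} for CPDs with zeros. Theorem \ref{thm_hor} determines the necessary number of steps up to $O(k)$ when two states are merged. In the worst case over all lumpings it leaves the coefficient of $k^2$ between $1/2$ and $1$.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm_alg}}\label{app_alg}
For the upper bounds we combine exponentially many identities into one sum of squares and evaluate it on independent copies of the network. The same device gives $L_2$-distances between probabilistic automata \cite{CMR}. The lower bound uses the layout of Cooper's reduction for inference \cite{Cooper}, with CPDs that hide the computation from $U$.

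\begin{proof}[Proof of (1)]
For $v\in V_p$ and initial distributions $\alpha,\beta$ put
$$D_v(\alpha,\beta):=\frac12\sum_{b,y,y',z,z'}\Big(M^{v,b}_\alpha(y,z)M^{v,b}_\beta(y',z')-M^{v,b}_\alpha(y',z)M^{v,b}_\beta(y,z')\Big)^2 .$$
For each $s\in S$ define a set $\mF_s$ of at most $k^2$ pairs of distributions on $\mA^s$:
\begin{itemize}
\item for (D1), the single pair whose two entries are the given distribution at $s$;
\item for (D2), the pairs $(\mu,\mu)$ with $\mu$ uniform on one or two states;
\item for (D3), all pairs of point masses.
\end{itemize}
Let $\Sigma_v$ be the sum of $D_v(\alpha,\beta)$ over all $\alpha,\beta$ with $(\alpha_s,\beta_s)\in\mF_s$ for every $s$. The property in question holds if and only if $\sum_{v\in V_p}\Sigma_v=0$. For (D1) this is Lemma \ref{lem_rank}. For (D2) it is that lemma together with (K3). For (D3) it is Corollary \ref{cor_D3} and \eqref{eq_swap} with $T=\emptyset$.

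Let $X^1,X^2\sim\PP_\alpha$ and $X^3,X^4\sim\PP_\beta$ be independent. For $\xi=(x^1,\dots,x^4)\in(\mA^w)^4$ and $u^i=f_w(x^i)$ put
$$\chi_w(\xi):=\begin{cases}
\one\{u^1=u^2,\,u^3=u^4\}-\one\{u^1=u^4,\,u^2=u^3\},&w=v,\\
\one\{u^1=u^2=u^3=u^4\},&w\in pa(v),\\
\one\{u^1=u^2,\,u^3=u^4\},&w\in N(v),\\
1,&w\in de(v).
\end{cases}$$
Expanding the square and using the symmetry between $y$ and $y'$, we get
\begin{align*}
D_v(\alpha,\beta)&=\sum_{b,y,y',z,z'}\Big(M_\alpha(y,z)^2M_\beta(y',z')^2-M_\alpha(y,z)M_\alpha(y',z)M_\beta(y',z')M_\beta(y,z')\Big)\\
&=\EE\prod_{w\in V}\chi_w(X^1_w,\dots,X^4_w).
\end{align*}
Inserting \eqref{eq_fact} and summing over $\alpha,\beta$ gives
\begin{equation}\label{eq_sumprod}
\Sigma_v=\sum_{(\xi_w)_{w\in V}}\ \prod_{w\in V}\chi_w(\xi_w)\,\psi_w(\xi_{pa^*(w)}),
\end{equation}
where
$$\psi_w=\prod_{i=1}^4K_w(x^i_w\mid x^i_{pa(w)})\quad(w\in V_p),\qquad \psi_s=\sum_{(\mu,\nu)\in\mF_s}\mu(x_s^1)\mu(x_s^2)\nu(x_s^3)\nu(x_s^4)\quad(s\in S).$$
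Each variable $\xi_w$ takes at most $k^4$ values, and each factor lives on a clique of the moral graph. So the factors can be tabulated, and \eqref{eq_sumprod} evaluated by variable elimination \cite[Chapter 9]{KF}, with $O(|V|k^{4(t+1)})$ operations. We do this for each $v\in V_p$.

Let $\kappa$ be twice the product of all denominators in the input. Multiplying each $\psi_w$ by $\kappa^4$ makes its entries integers of polynomial length. Every intermediate value is then a sum of at most $k^{4|V|}$ products of at most $|V|$ such integers, so it has polynomial length as well.
\end{proof}

\begin{proof}[Proof of (2)]
After the scaling above, $\sum_v\Sigma_v$ is a sum of polynomial-time computable integers indexed by strings of polynomial length. Its positive and its negative terms define two functions in $\#\mathsf P$, and the property holds exactly when they agree. So the three problems lie in $\CeP$.

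For hardness, write truth values as $\pm1$. For a formula $\varphi(x_0,\dots,x_n)$ in conjunctive normal form with at most three literals per clause, let $\Gamma$ be the sum of $x_0$ over all satisfying assignments. Deciding whether $\Gamma=0$ is $\CeP$-hard. Indeed, two $\#\mathsf P$ values can be written as the numbers of accepted inputs of two circuits on the same inputs. Let $x_0$ select one of the circuits, and convert to a formula with one additional variable per gate. This preserves both counts. By adding tautological clauses, we may assume that every variable occurs in one of the $m\geq1$ clauses.

Let $\mA=\{-1,0,1\}$ and $f(x)=|x|$ at every vertex. The DAG consists of
\begin{itemize}
\item a source $s$, with uniform initial distribution;
\item vertices $e_0,\dots,e_n$ for the variables, each with parent $s$;
\item vertices $c_1,\dots,c_m$, where the parents of $c_j$ are the $e_i$ whose variables occur in the $j$-th clause;
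\item vertices $d_1,\dots,d_m$, where $d_j$ has parents $d_{j-1}$ and $c_j$, and $d_0:=e_0$;
\item a vertex $o$ with parent $d_m$.
\end{itemize}
Put $W=V\setminus\{s,o\}$. For $w\in W$ let
$$K_w(x\mid x_{pa(w)})=\tfrac13\big(1+\tfrac12\,x\,g_w(x_{pa(w)})\big).$$
Here $g_{e_i}=0$, and $g_{d_j}$ is the product of its two arguments. The function $g_{c_j}$ is $1$ if its arguments are all nonzero and satisfy the clause, and is $0$ otherwise. Finally let $K_o(0\mid x)=\frac13+\frac x6$ and $K_o(\pm1\mid x)=\frac13-\frac x{12}$. All CPDs are positive and all indegrees are at most three.

Let $\pi(0)=1/3$ and $\pi(1)=2/3$. For $w\in W$, the law of $U_w$ given $X_{pa(w)}$ is always $\pi$. Hence, given $X_s$, the $U_w$ with $w\in W$ are independent with law $\pi$. Now condition on $X_s$ and on $U_W=u$. Then $X_W$ factorises with the CPDs $K_w(x\mid\cdot)\one\{|x|=u_w\}/\pi(u_w)$, and the mean of $X_w$ given its parents is $u_wg_w/2$. Given also the values $x_i$ of all $X_{e_i}$, the variables $X_{d_{j-1}}$ and $X_{c_j}$ are independent. By induction on $j$, the conditional mean of $X_{d_m}$ is
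$$x_0\prod_{j=1}^m\frac{u_{c_j}u_{d_j}\,g_{c_j}(x)}{4}.$$
This is zero if some $u_w$ is zero, because every variable occurs in a clause. If $u\equiv1$, then $(X_{e_i})_i$ is uniform on $\{\pm1\}^{n+1}$. Therefore
$$\PP(U_o=0\mid X_s,\ U_W=u)=\frac13+\frac{\Gamma}{6\cdot4^m\,2^{n+1}}\,\one\{u\equiv1\}.$$
If $\Gamma=0$, then all $U_w$ with $w\neq s$ are independent with law $\pi$ given $X_s$. So (D3) holds, and with it (D2) and (D1). If $\Gamma\ne0$, compare $u\equiv1$ with the configuration that differs from it only at $e_0$. They agree at $d_m$ but give different laws of $U_o$. So (D1) fails, and with it (D2) and (D3).
\end{proof}

\subsection{Proof of Theorem \ref{thm_hor}}\label{app_hor}
\begin{proof}
The space $W_{n,b}$ is spanned by the vectors $\PP_\alpha((U_0,\dots,U_{n-1})=z,\,U_n=b,\,X_n=\cdot\,)$. Their images under $P\Phi$ are the columns of $M_\alpha^{n+1,b}$. By Lemma \ref{lem_rank}, (2) and (3) are equivalent, and (1) says that the inequality in (3) holds for all $n$. It remains to derive this from (3).

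The inequality for $(n,b)$ says that the linear functionals
$$x\otimes x'\mapsto(xP\Phi)_y(x'P\Phi)_{y'}-(xP\Phi)_{y'}(x'P\Phi)_y,\qquad y,y'\in\mB,$$
vanish on $W_{n,b}\otimes W_{n,b}$. These functionals do not depend on $n$. Put $Z_n^{b,c}:=\sum_{j\le n}W_{j,b}\otimes W_{j,c}$. These spaces increase with $n$ and satisfy
$$Z_{n+1}^{b,c}=Z_0^{b,c}+\sum_{b',c'}Z_n^{b',c'}(P\Pi_b\otimes P\Pi_c).$$
So if none of them grows in some step, none grows later. Moreover $Z_n^{c,b}$ is the image of $Z_n^{b,c}$ under the exchange of the two factors. Order $\mB$ arbitrarily. Then $\sum_{b\le c}\dim Z_n^{b,c}$ increases strictly until all the spaces have stabilised. It is at least $1$ for $n=0$, and it never exceeds $\sum_{b\le c}k_bk_c=h$. Hence $W_{n,b}\otimes W_{n,b}\subseteq Z_{h-1}^{b,b}$ for all $n$. By (3) the functionals vanish on $Z_{h-1}^{b,b}$, which proves (1).

For the example we use the graph of Wielandt's extremal primitive matrix \cite{Wielandt}. Let $\mA=\{0,\dots,k-1\}$. The chain moves from $i$ to $i+1$ if $i<k-1$, and from $k-1$ to $0$ or $1$ with probability $1/2$ each. It starts at $k-1$. Put $d=\lfloor k/2\rfloor$, and let $f$ merge only the states $2$ and $2+d$. Then $h=(k^2+k+2)/2$.

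Let $J_n$ be the number of moves from $k-1$ to $1$ among the first $n$ steps. Then $X_n\equiv n-1+J_n\pmod k$. Visits to $k-1$ are at least $k-1$ steps apart, so $0\le J_n\le d-1$ for $n\le(d-1)(k-1)$. The merged states have cyclic distance $d$. So at such a time at most one of them has positive probability, and $\dim W_{n,b}\le1$ for all $b$. Thus $(U_0,\dots,U_m)$ has the Markov property for
$$m=(d-1)(k-1)+1\ \geq\ \tfrac12(k-3)(k-1)+1\ \ge\ h-3k.$$

On the other hand, the chain is irreducible and has cycles of lengths $k$ and $k-1$. So for large $n$ both merged states have positive probability at time $n$. The events $\{U_{n-1}=f(1)\}$, $\{X_n=2\}$ and $\{U_{n+1}=f(3)\}$ coincide almost surely, and given $U_n=f(2)$ their probability lies strictly between $0$ and $1$. Hence (1) fails.
\end{proof}

\section{Further examples}
In the first three examples $X_v=(U_v,\eta_v)\in\{0,1\}^2$, and $f_v$ forgets the bit $\eta_v$. For $v\in V_p$ the bit $\eta_v$ is an independent fair coin. A \emph{noisy copy} of a bit is that bit flipped independently with probability $1/4$. All CPDs in these examples are positive.

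\begin{example}\label{ex_switch}
Let $S=\{1,2\}$, and let the vertices $3$ and $4$ both have the parents $1$ and $2$. If $U_1=U_2$, let $U_3$ and $U_4$ be noisy copies of $\eta_1$ and $\eta_2$, respectively. If $U_1\ne U_2$, let them be noisy copies of $\eta_2$ and $\eta_1$.

Given $(U_1,U_2)=b$, we have $(U_3,X_1)\ind(U_4,X_2)$ if $b_1=b_2$, and $(U_3,X_2)\ind(U_4,X_1)$ otherwise. So (D2) holds, with $T_{3,b}=\{1\}$ in the first case and $T_{3,b}=\{2\}$ in the second. The set $S$ does not split $(3,b)$, since $U_4$ is not independent of $X_S$. Hence $T_{3,b}$ is the only splitting set.

If instead both $U_3$ and $U_4$ are always noisy copies of $\eta_1$, then $U$ factorises under every $\PP_a$ but not under $\PP_\circ$.
\end{example}

\begin{example}\label{ex_bad}
Take the edges $1\to2$, $2\to3$ and $1\to3$. Let $X_2$ be uniform whatever $X_1$ is, and let $U_3$ be a noisy copy of $\eta_1$. Every distribution factorises over a complete DAG, so (D2) holds. The vertex $3$ has depth two, yet
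$$Q_\alpha^{3,b}(1)=\tfrac14+\tfrac12\,\PP_\alpha(\eta_1=1\mid U_1=b_1)$$
depends on $\alpha$.
\end{example}

\begin{example}
Let $S=\{1,2\}$, $pa(3)=\{1,2\}$ and $pa(4)=\{1,2,3\}$. Let $U_3$ be a noisy copy of $\eta_1+\eta_2\bmod 2$, and let $U_4$ be a noisy copy of $\eta_1$. Here (D2) holds, as $N(3)=N(4)=\emptyset$. We have $I_{4,b}=\{1\}$, but $1$ and $2$ are adjacent in $\mH_{4,b}$, so $T_{4,b}=\{1,2\}$. Thus the reduced CPD at $4$ depends on $\alpha_2$, although $K_4$ ignores $X_2$.

Deleting the edge $2\to4$ does not change the law of $X$. On the smaller DAG, (D1) still holds under $\PP_\circ$, because $U$ is uniform. But (D2) fails by Theorem \ref{thm_graph}.
\end{example}

\begin{example}\label{ex_delay}
Fix $m\ge1$ and let $\mA=\{0,\dots,m\}\times\{0,1\}$. From $(0,\epsilon)$ the chain moves to $(1,0)$ or $(1,1)$ with probability $1/2$ each. It moves from $(i,\epsilon)$ to $(i+1,\epsilon)$ for $1\le i<m$, and from $(m,\epsilon)$ to $(0,\epsilon)$. For $1\le i\le m$, merge $(i,0)$ and $(i,1)$ into a state $b_i$.

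The Kemeny--Snell condition holds at every reduced state except $b_m$, and $r(b_m)=m$. We have $\dim(L_{n,b_m}P\Phi)=2$ for all $n<m$, while $L_{m,b_m}$ is a line. So (D2) holds by Theorem \ref{thm_DTMC_D2}, although the dimension condition fails at every time before $r(b_m)$.
\end{example}

\end{document}
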